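# Beating the Factor 2 for Fixed Order Scheduling with Monotone Slacks or Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with processing times and deadlines must be assigned to as few identical machines as possible, and each machine must respect a given order. First-fit is known to be a 2-approximation when the slacks are monotone along the order or the deadlines are non-increasing. For non-increasing slacks or deadlines, we give a polynomial-time 3/2-approximation, which is best possible even asymptotically unless P = NP. For non-decreasing slacks or deadlines, we use at most $(1+\varepsilon)OPT+2$ machines in polynomial time for fixed $\varepsilon>0$, and obtain an absolute ratio of 5/3. For arbitrary orders, we show that first-fit has no constant ratio.

## 1. Introduction

In machine minimization, every job must finish by its deadline and the cost is the number of machines. With a common release time and equal deadlines this is bin packing, which has an asymptotic approximation scheme [8]. With a common release time and arbitrary deadlines, Yu and Zhang [14] gave a 2-approximation.

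Systems with static priorities add the requirement that every machine follows one global job order. Berger, Rouhani and Schröder [4] introduced this problem, $P|r_j=r,p_j,d_j,\pi^*|m$. They proved that first-fit is a 2-approximation for non-increasing slacks, non-decreasing slacks and non-increasing deadlines [4, Theorems 2–4]. For arbitrary orders they gave an $O(\log n)$-approximation and suggested that first-fit also has ratio 2 there.

Two special cases are older. Non-increasing deadlines give *bin packing with fragile objects*, for which Bansal, Liu and Sankar [1] proved an upper bound of 2 and an asymptotic lower bound of 3/2. Equal slacks give *ordered open-end bin packing*, for which Epstein and Levin [7] gave an asymptotic scheme.

We determine the best asymptotic ratio for all four monotone orders, assuming P ≠ NP.

| Order | Earlier ratio | This paper |
|---|---|---|
| Non-increasing slacks | 2 [4] | 3/2, optimal |
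| Non-increasing deadlines | 2 [1, 4] | 3/2, optimal |
| Non-decreasing slacks | 2 [4] | $(1+\varepsilon)OPT+2$, and ratio 5/3 |
| Non-decreasing deadlines | 2 [14] | $(1+\varepsilon)OPT+2$, and ratio 5/3 |

The algorithms are deterministic, and their guarantees do not depend on the range of the input numbers. The second row closes the gap left in [1]. The last row is equivalent to the problem of [14], because a feasible machine stays feasible when its jobs are sorted by deadline. We give no new upper bound for arbitrary orders.

Section 2 fixes the notation, Section 3 contains the algorithms and lower bounds, and Section 4 lists open questions. Appendix A proves the rounding lemma behind the approximation scheme.

## 2. Preliminaries

The jobs $1,\dots,n$ are numbered in the fixed order. Job $j$ has a rational processing time (or *size*) $p_j>0$, a deadline $d_j\ge p_j$ and a *slack* $\lambda_j=d_j-p_j$. The *volume* of a set of jobs is its total size. A set is feasible on one machine if, for each of its jobs $j$, the earlier jobs in the set have volume at most $\lambda_j$. We write $OPT$ for the least number of machines. First-fit (FF) takes the jobs in order and puts each on the lowest-numbered machine where it meets its deadline.

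A *guide* is a sequence of positive numbers $c_1,\dots,c_n$ with
$$\lambda_j\le c_j\le d_j\qquad\text{for all }j.$$
The order is *rising* if it has a non-decreasing guide, and *falling* if it has a non-increasing guide. In these cases $c_j=\min_{k\ge j}d_k$, respectively $c_j=\min_{k\le j}d_k$, is such a guide. The same formulas show that non-decreasing slacks or deadlines give a rising order, and non-increasing slacks or deadlines give a falling order.

## 3. Analysis of Approximation Factors

We first answer the question about first-fit from [4]. We then treat rising orders, use that result as a subroutine for falling orders, and finish with the lower bounds.

**Instance 1.** For an integer instance $I$ and a positive integer $z$, let $I[z]$ have sizes $zp_j$ and slacks $z\lambda_j+z-1$. Let $I_0$ be one job with $p=d=1$. Given $I_k$ with largest deadline $D$, put $Z=(D+1)^2$. The instance $I_{k+1}$ has four consecutive phases: $I_k$, then $2^k$ jobs with $p=d=Z$, then $I_k[Z+1]$, then $I_k[D+1]$.

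**Lemma 1.** *$OPT(I_k)\le 2^k$ and $FF(I_k)=(1+k/2)2^k$.*

*Proof.* Initial loads between $0$ and $z-1$ do not affect whether a job of $I[z]$ fits. By induction, phases 1 and 4 can share $2^k$ machines, and so can phases 2 and 3.

Let $F=FF(I_k)$. First-fit opens $F$ machines in phase 1 and $2^k$ more in phase 2. In phase 3 it uses exactly the first $F$ machines. Now every open machine has load at least $Z$, which exceeds every slack in phase 4. That phase therefore opens $F$ new machines, and $FF(I_{k+1})=2F+2^k$. ∎

### 3.1. Non-Decreasing Slacks and Deadlines

For $0<\gamma\le1$, call an instance *$\gamma$-regular* if it comes with powers of two $u_1\le\dots\le u_n$ such that $\lambda_j<2u_j$ and $p_j\ge\gamma u_j$ for all $j$. The next lemma is proved in Appendix A.

**Lemma 2.** *For fixed $\varepsilon,\gamma>0$, a $\gamma$-regular instance can be scheduled on at most $(1+\varepsilon)OPT+1$ machines in polynomial time.*

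**Theorem 1.** *Fix $\varepsilon>0$ and $R\ge1$. Given an instance with a monotone guide such that $c_i\le Rc_j$ for all $i<j$, a schedule on at most $(1+\varepsilon)OPT+2$ machines can be found in polynomial time. With $R=1$, this covers every rising order.*

*Proof.* We merge small jobs to obtain a regular instance. Assume $\varepsilon\le1$, let $m=OPT$, and fix $\delta\le\varepsilon/(120R)$ with $1/\delta$ an integer.

The *level* $u_j$ of job $j$ is the largest power of two not exceeding $c_j$. The job is *small* if $p_j\le\delta^2u_j$. For a small job put $D_j=\delta u_j\lfloor c_j/(\delta u_j)\rfloor$. Since $d_j\le c_j+p_j$,
$$u_j\le D_j\le d_j\le D_j+2\delta u_j. \tag{1}$$

Consider each maximal run of consecutive small jobs with the same level $u$ and the same value $D=D_j$. Cut the run into *batches*, closing a batch as soon as its volume reaches $\delta^3u$. A closed batch has volume at most $2\delta^2u$. If the last batch is not closed, pad it to volume $\delta^3u$. Replace every batch by one job of that volume with deadline $D$, and call the new instance $I'$.

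Every schedule for $I'$ gives one for the original instance. Moreover, $I'$ is $\delta^3/(2R)$-regular, as witnessed by the numbers $\max_{i\le j}u_i\le2Ru_j$.

**Claim 1.** *$OPT(I')\le m+\lceil\varepsilon m\rceil$.*

*Proof.* Fix an optimal schedule and a level $u$. On each machine, the jobs of this level other than the last have volume less than $2u$. So a machine has at most $3/\delta^2$ non-small jobs of this level, and its small ones have volume at most $3u$. As the guide is monotone, the level has at most $3m/\delta^2+1/\delta$ runs. We set aside its padded batches, whose volume is at most $4\delta mu$.

On each machine, mark the members of closed batches of level $u$, in order, until their volume reaches $9\delta u$ or none remain. This marks volume at most $10\delta u$ per machine. For a closed batch $b$, let $x_{bi}$ be the fraction of its volume that is unmarked and on machine $i$. Let $x_{b0}$ be its marked fraction.

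We round $x$ by the slot method of Shmoys and Tardos [13]. Put $q_r=2\delta^2u(1+\delta)^{-r}$, so that $\sum_{r\ge0}q_r\le4\delta u$. A batch has type $r$ if its size lies in $(q_{r+1},q_r]$. For each $i\ge0$ and each type, pour the amounts $x_{bi}$, in job order, into successive slots of capacity 1. This is a fractional matching of batches to slots that covers every batch, so its support contains an integral one.

The integral matching assigns each batch $b$ to some $i$ with $x_{bi}>0$. In every prefix of the order, the number of batches of one type assigned to $i$ exceeds its fractional value by at most 1. Hence a fractional volume $V$ in a prefix becomes at most $(1+\delta)V+4\delta u$.

Suppose that machine $i\ge1$ receives a batch of level $u$ in some prefix. Then that prefix contains marked volume at least $9\delta u$ of this machine and level, while rounding adds at most $7\delta u$. The machine's volume from this level and prefix thus falls by at least $2\delta u$. Apply this to every level, leaving the non-small jobs on their machines. No non-small job is delayed. A batch finishes at least $2\delta u$ earlier than its last member on that machine did before, so it is on time by (1).

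Set aside the batches assigned to $i=0$ as well. The volume set aside in level $u$ is now at most $28\delta mu$. Distribute each level greedily over $\lceil\varepsilon m\rceil$ new machines, so that each receives at most $30\delta u/\varepsilon$ from level $u$. A job of level $u$ is preceded only by jobs of level at most $2Ru$. It therefore finishes by time $120R\delta u/\varepsilon\le u$, which is on time by (1). ∎

Lemma 2 now gives at most $(1+\varepsilon)((1+\varepsilon)m+1)+1\le(1+4\varepsilon)m+2$ machines. Rescaling $\varepsilon$ proves the theorem. ∎

**Corollary 1.** *Rising orders have a polynomial-time 5/3-approximation. Its ratio is at most 3/2 whenever $OPT\ne3$.*

*Proof.* Take the better of first-fit and Theorem 1 with $\varepsilon=1/10$. First-fit has ratio at most 3/2 when $OPT\le2$ [4, Theorem 5]. The bound $\lfloor1.1\,OPT\rfloor+2$ equals 5 for $OPT=3$ and is at most $\frac32OPT$ for $OPT\ge4$. ∎

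### 3.2. Non-Increasing Slacks and Deadlines

Let $c$ be a non-increasing guide, and call the last job on a machine its *head*. We use two facts.

**(F1)** A machine is feasible if and only if its head is on time. Indeed, an earlier job $i$ then finishes by $\lambda_h\le c_h\le c_i\le d_i$, where $h$ is the head.

**(F2)** Take disjoint sets of jobs from $\{1,\dots,h\}$, each of volume at most $c_h$ and of total volume $Vc_h$. They can be scheduled in polynomial time on at most $\max\{1,2V\}$ machines. To do so, merge sets while some two have joint volume at most $c_h$. Every resulting set is feasible, since all its deadlines are at least $c_h$.

**Theorem 2.** *For every falling order, a schedule on at most $\frac32OPT$ machines can be found in polynomial time.*

*Proof.* Put $B=1000$. For every interval $A$ of the job order, let $v$ be the guide value of its last job. Keep the best schedule for $A$ found by the following procedures.

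**Procedure (I).** Use one machine if $A$ is feasible.

**Procedure (II).** Enumerate $k$ heads in $A$, where $2\le k\le100$. Call a non-head job *large* if its size exceeds $v/B$. For each head except the earliest, enumerate at most $B^{101}$ large jobs to precede it on its machine. Put all other large jobs before the earliest head. Discard choices that violate the order or a deadline.

Assign each remaining job fractionally to machines with a later head or to an overflow set. Require that the volume before each head is at most its slack, and minimize the overflow volume. Apart from the assignment constraints, this linear program has $k$ constraints. An optimal vertex therefore splits at most $k$ jobs, as in [12]. Move the split jobs to the overflow and schedule the overflow by (F2). The $k$ machines are feasible by (F1).

**Procedure (III).** For each guide value $w$ with $v\le w\le B^{100}v$, replace $\lambda_j$ by $\min\{\lambda_j,w\}$ and $c_j$ by $\min\{c_j,w\}$. This only tightens deadlines, and it leaves a non-increasing guide. Apply Theorem 1 with $\varepsilon=1/10$ and $R=B^{100}$.

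Finally, a shortest path computation partitions the order into intervals so that the total number of machines is least. It remains to exhibit one good partition.

Fix an optimal schedule with heads $h_1<\dots<h_m=n$. Put $h_0=0$ and $v_i=c_{h_i}$. Call $b<m$ a *gap* if $v_b>Bv_{b+1}$. Divide the machines into *segments*, starting from machine 1. A segment that begins at $a$ ends at the first gap $b>a$, or at $m$ if there is none. Only the last segment can consist of one machine.

A segment is *short* if it has at most 100 machines, and *long* otherwise. Let $m_L$ be the number of machines in long segments, and define
$$\tau_b=\sum_{i>b,\ i\text{ in a long segment}}v_i/v_b .$$
A machine contributes at most $B^{-r}$ to the $r$-th gap before it, so
$$\sum_{b\text{ a gap}}\tau_b\le m_L/999. \tag{2}$$

We subdivide long segments by shifting [11]. An index $b<m$ in a long segment is a *step* if it is not a gap and $v_{b+1}<B^z\le v_b$ for some integer $z$. Each step has exactly one exponent $z$, and different steps have different exponents. Summing a geometric series gives $\sum_{b\text{ a step}}(1+\tau_b)\le3m_L$. Choose the steps whose exponents lie in the best residue class modulo 100. Then
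$$\sum_{b\text{ a chosen step}}(1+\tau_b)\le3m_L/100. \tag{3}$$

Cut each long segment after its gaps and its chosen steps. The resulting parts and the short segments are the *pieces*. With a piece $a,\dots,b$ of $k$ machines we associate the interval $A=\{h_{a-1}+1,\dots,h_b\}$. These intervals partition the jobs. A job of $A$ that is not on a machine of the piece is a *stray*.

**Claim 2.** *The strays of $A$ have volume at most $(\frac14+\tau_b)v_b$.*

*Proof.* A stray is a non-head job on a machine $i>b$, and the strays on machine $i$ have volume at most $\lambda_{h_i}\le v_i$. The $r$-th segment after the one containing $b$ lies beyond at least $r$ gaps. Short segments therefore contribute at most $100v_b/(B-1)<v_b/4$. Long segments contribute at most $\tau_bv_b$. ∎

**Claim 3.** *For a short segment, the algorithm schedules $A$ on at most $\frac32k+2\tau_b$ machines.*

*Proof.* If $k=1$, then $b=m$ and Procedure (I) succeeds. Let $k\ge2$. No stray is large, because $b$ is a gap or $b=m$. Also $v_{a+1}\le B^{100}v_b$, so each of the machines $a+1,\dots,b$ holds at most $B^{101}$ large jobs. Procedure (II) thus tries the optimal placement of the heads and large jobs.

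For that choice, the final overflow has volume at most $(\frac14+\tau_b+k/B)v_b\le(\frac12+\tau_b)v_b$. By (F2), the procedure uses at most $k+1+2\tau_b\le\frac32k+2\tau_b$ machines. ∎

**Claim 4.** *For a piece of a long segment, the algorithm schedules $A$ on at most $1.1k+4+3\tau_b$ machines.*

*Proof.* None of $a,\dots,b-1$ is a gap or a chosen step, so $v_a\le B^{100}v_b$. Consider Procedure (III) with $w=v_a$. The slacks of the $k$ heads are unchanged, so their machines remain feasible by (F1). The strays, grouped by machine, fit on at most $1+2\tau_b$ further machines by (F2). Theorem 1 gives at most $1.1(k+1+2\tau_b)+2$ machines. ∎

There are at most $m_L/100$ long segments. Each has at most two pieces that do not end in a chosen step, since only its first and last index can be gaps. Every piece ends in a gap, in a chosen step or at $m$, and $\tau_m=0$. By Claims 3 and 4 and inequalities (2) and (3), the partition uses at most
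$$\frac32(m-m_L)+\Bigl(1.1+\frac{8}{100}+\frac{12}{100}+\frac{3}{999}\Bigr)m_L\le\frac32m$$
machines. ∎

### 3.3. Tightness

For deadlines, the following bounds are known from bin packing and from [1]. We include a proof that also covers slacks.

**Theorem 3.** *Assume P ≠ NP and let $\rho<3/2$. None of the four monotone orders has a polynomial-time $\rho$-approximation. For non-increasing slacks and for non-increasing deadlines, no polynomial-time algorithm guarantees $\rho\,OPT+\beta$ machines for any constant $\beta$.*

*Proof.* Take a Partition instance of positive integers $a_i\le T$ with sum $2T$. For the deadline orders, use jobs of sizes $a_i$ and deadline $T$. For the slack orders, use jobs of sizes $a_i$ followed by two jobs of size $T+1$, all with slack $T$. These last two jobs cannot share a machine. In both constructions, two machines suffice exactly when the Partition instance is solvable. This proves the first statement.

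Now concatenate $k$ copies, scaling the $i$-th by $(2T+2)^{k-i}$. The deadlines, respectively the slacks, are non-increasing. Every size in one copy exceeds every deadline in later copies, so different copies cannot share a machine. The optimum is thus at most $2k$ or at least $3k$. Taking $k>\beta/(3-2\rho)$ proves the second statement. ∎

## 4. Conclusion

Unless P = NP, the best ratio for falling orders is exactly 3/2, both absolutely and asymptotically. Rising orders have an asymptotic approximation scheme. Their best absolute ratio lies between 3/2 and 5/3, and only instances with $OPT=3$ separate these bounds. Our running times are polynomials of very high degree, so simpler algorithms would be useful. The main remaining question is whether 3/2 can be achieved for arbitrary orders. Lemma 1 rules out first-fit for that purpose.

## A. Regular Instances

This appendix proves Lemma 2. Schedules may contain idle time, and $O(1)$ denotes a constant depending only on $\varepsilon$ and $\gamma$. We first restrict the start times to a set of polynomial size and then round a linear program over that set.

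### A.1. Few Start Times

We use Haxell's theorem [10]: if the vertices of a graph of maximum degree at most $D\ge1$ are partitioned into sets of size at least $2D$, then some independent set contains one vertex from each set.

**Claim 5.** *One can compute in polynomial time a set $\mathcal S$ such that some schedule on at most $(1+\varepsilon)OPT+1$ machines has all its start times in $\mathcal S$.*

*Proof.* Take an optimal schedule without idle time. Split its machines into at most $\varepsilon\,OPT+1$ groups of at most $\lceil1/\varepsilon\rceil$ machines. We add one machine to each group.

A *junction* is a pair of consecutive jobs on a machine, and its time is the start of the second job. A job starting at time $y$ has size at least $\gamma y/2$. Junction times on one machine therefore grow by a factor of at least $1+\gamma/2$. Two junctions of a group *conflict* if their times differ by a factor less than $2/\gamma$. The conflict graph has degree at most a constant $D$.

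Split the junctions of each machine into consecutive sets of size $2D$, ignoring an incomplete last set. By Haxell's theorem, choose one junction from each set with no conflicts. Let their times be $y_1<y_2<\cdots$. Cutting at these junctions leaves parts of at most $4D$ jobs.

Put the part that begins at $y_1$ on the new machine. Put the part that begins at $y_{r+1}$ after the part that ends at $y_r$. This respects the order: if job $i$ ends at $y_r$ and job $j$ begins at $y_{r+1}$, then
$$2u_j>y_{r+1}\ge2y_r/\gamma\ge2p_i/\gamma\ge2u_i,$$
so $i<j$. Finally, move the part that begins at $y_r$ so that it starts at the largest power of two not exceeding $y_r$. For $r>1$ this power exceeds $y_{r-1}$, so no overlap arises.

Every start time is now zero or a power of two in $[\frac12\min_j p_j,\max_j d_j]$, plus at most $4D$ processing times. Let $\mathcal S$ consist of all such numbers. ∎

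Let $M$ be the least number of machines in a schedule with start times in $\mathcal S$. We may assume that $M$ is known, by trying all values. We will find a schedule on
$$(1+\varepsilon)M+O(1) \tag{4}$$
machines. This is at most $(1+2\varepsilon)M$ unless $M=O(1)$. In that case, dynamic programming over the job order finds a schedule on $M$ machines, with the $M$ current completion times as its state. Lemma 2 then follows from Claim 5 by rescaling $\varepsilon$.

### A.2. Staircases and the Linear Program

A *timetable* gives each job a start $S_j\in[0,\lambda_j]$ and a completion $C_j=S_j+p_j$. A *staircase* is a positive non-increasing function $f$ on the jobs. It *hits* job $j$ if $S_j<f(j)\le C_j$.

**Claim 6.** *If no staircase hits more than $H$ jobs of a timetable, then a schedule on at most $H$ machines can be found in polynomial time.*

*Proof.* Write $i\prec j$ if $i<j$ and $C_i\le S_j$. This is a partial order whose chains are feasible machines. Every job of an antichain $A$ is hit by $f(j)=\min\{C_i:i\in A,\ i\le j\}$, extended as a constant before the first job of $A$. By Dilworth's theorem [5], $H$ chains cover the jobs, and bipartite matching finds them [9]. ∎

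A *size class* consists of the jobs with $2^s\le p_j<2^{s+1}$ for one integer $s$. By regularity, a machine holds at most $5/\gamma$ jobs of one size class, and at most $5/\gamma$ jobs with one value of $u_j$. Each such set therefore has at most $N=5M/\gamma$ jobs.

Let $\eta$ be a small constant, fixed at the end, with $1/\eta\ge5$ an integer. Put $t=\eta^{-2}$ and $g=t^{5t+3}$. Cut the order into *sections* of $g$ jobs, where the last may be shorter.

A *link* is a triple $e=(i,j,y)$ with $i<j$ and $y\in\mathcal S$. It says that $j$ directly follows $i$ on a machine and starts at $y$. Its *height* is $y$ and its *length* is $j-i$. A *pattern* for a section gives each of its jobs $j$:

- a start $S_j\in\mathcal S$ with $S_j\le\lambda_j$;
- at most one incoming link, of height $S_j$;
- at most one outgoing link, of height at least $C_j$.

A link with both ends in the section must be given to both ends or to neither.

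The linear program uses local distributions, in the manner of Sherali and Adams [6]. It chooses a distribution over patterns for each section, such that each link $e$ has the same probability $x_e$ at both ends. It minimizes the expected number $L$ of jobs without an incoming link. The program has polynomial size, and $L\le M$. All probabilities below refer to an optimal solution.

For a staircase $f$ and a link $e=(i,j,y)$, put $x_e(f)=x_e$ if $y<f(\lfloor(i+j)/2\rfloor)$, and $x_e(f)=0$ otherwise. Define
$$\rho_j(f)=\Pr[j\text{ has no incoming link}]+\sum_{e\text{ into }j}x_e(f)-\sum_{e\text{ out of }j}x_e(f).$$
Then $\sum_j\rho_j(f)=L$.

Write $[\cdot]$ for an indicator. In any pattern, the indicator that $f$ hits $j$ equals $[S_j<f(j)]-[C_j<f(j)]$. This is at most
$$[\text{no incoming link}]+[\text{incoming height}<f(j)]-[\text{outgoing height}<f(j)], \tag{5}$$
where a term for a missing link is zero. Since $f$ is non-increasing,
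$$\Pr[f\text{ hits }j]\le\rho_j(f). \tag{6}$$

### A.3. Rounding

For each section we choose $q\in\{1,\dots,t\}$. We cut the section into *stretches* of $k'=t^{5q+3}$ jobs, and these into *blocks* of $k=t^{5q}$ jobs. A link end in the section is *internal* if both ends of the link lie in one block. It is *long* if the link has length at least $2k'$, and *medium* otherwise.

Choose $q$ so that the expected number of medium ends is at most $4g/t$. Such a choice exists for two reasons. First, medium ends of length at most $k/t$ lie within $k/t$ jobs of a block boundary, so there are at most $2g/t$ of them. Second, all other medium ends have length in $(t^{5q-1},2t^{5q+3})$. These $t$ ranges are disjoint, and the section has at most $2g$ link ends.

Each block inherits a distribution from its section. We will select one outcome per block while nearly preserving certain counts, grouping values by quantiles as in [8]. Given at most $b$ random numbers, split the real line into at most $2t+1$ intervals, each a single point or with expected count at most $b/t$. To *track* the numbers means to keep one counter per interval. If every counter ends within $z$ of its expectation, then the count below any threshold is within $b/t+(2t+1)z$ of its expectation.

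We use two families of counters.

- In each stretch, track the heights of the long incoming ends and, separately, those of the long outgoing ends. Also count the jobs whose incoming end is missing or medium. These counters have weight $1/k$.
- Split each size class into at most $t$ groups of at most $N/t+1$ consecutive members. In each group, track the starts and, separately, the completions. These counters have weight $1/g$.

Any outcome of a block contributes total weight at most 4.

**Claim 7.** *One can select an outcome for each block in polynomial time so that every weighted counter is within 8 of its expectation.*

*Proof.* This is the floating-variable argument of [2, 3]. Regard the outcome probabilities as variables, and suppose that $F>0$ of them are fractional. At most $F/2$ blocks contain a fractional variable. Fewer than $F/2$ counters have total coefficient greater than 8 on the fractional variables. So we can move the fractional variables, preserving the block sums and these counters, until one becomes integral. Repeat this step. Once a counter is no longer preserved, its total later change is at most 8. ∎

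The selected outcomes form the *rounded timetable*. Its counters in the first family are within $8k$ of their expectations, and those in the second within $8g$. An interval of jobs contains at most two groups of a class only partly. The second family therefore gives the following property, with $E=3N/t+O(1)$.

**(P)** For every size class, interval of jobs and threshold $y$, the number of jobs of the class in the interval with $S_j<y$ is within $E$ of its expectation. The same holds for $C_j<y$.

**Claim 8.** *In the rounded timetable, a staircase $f$ hits at most $\sum_{j\in G}\rho_j(f)+9g/t$ jobs of a section $G$.*

*Proof.* Sum (5) over $G$. An internal link contributes at most zero, and its two terms in $\sum_{j\in G}\rho_j(f)$ cancel. Bound each medium incoming term by 1 and drop the medium outgoing terms.

Consider one stretch. For long incoming ends, replace $f(j)$ by the value of $f$ at the first job of the stretch. For long outgoing ends, use its value at the last job. These changes can only increase the sum. Now replace the three resulting counts by their expectations. As $8k(2t+1)\le k'/t$, this costs at most $5k'/t$ per stretch, and at most $5g/t$ in total.

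The midpoint of a long incoming link lies before the stretch, and that of a long outgoing link lies after it. The expected long terms are therefore at most the corresponding terms of $\rho_j(f)$. Medium ends account for a further difference of at most $4g/t$. ∎

Errors from many size classes could still add up on one staircase, so we make a final change. For a size class $P$, let $e_P\in[0,\infty]$ be the largest $y$ such that the expected number of jobs in $P$ with $S_j<y$ is at most $\eta N$. *Postpone* every job of $P$ with $S_j<e_P$ by setting $S_j=\lambda_j$. By (P), at most $\eta N+E$ jobs of each class are postponed.

### A.4. Counting the Machines

Fix a staircase $f$, and put $v=\max_j\min\{u_j,f(j)\}$. By monotonicity,
$$u_j<v\ \Rightarrow\ f(j)\ge v,\qquad u_j>v\ \Rightarrow\ f(j)\le v. \tag{7}$$
Call a section *early* if all its jobs have $u_j\le v/2$, *late* if all have $u_j>v/\gamma$, and *central* otherwise. The following changes preserve (7) and lose no hit in any timetable.

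1. Replace $f$ by $\min\{f,2v\}$. An affected job has $u_j\le v$, so it starts before $2v$.
2. On the early sections, lower $f$ to its last value there, $y^+\in[v,2v]$. These jobs start before $v$.
3. On the late sections, raise $f$ to its first value there, $y^-\le v$. These jobs have $p_j>v$.

Call a size class *critical* if its range meets $[\gamma v/3,2v]$. Some constant $\kappa\ge1$, depending only on $\gamma$, bounds both the number of critical classes and the number of powers of two in $(v/2,v/\gamma]$. Note that $d_j<3p_j/\gamma$ for all $j$. We bound the excess of the hits over $\sum_j\rho_j(f)$ in four parts.

**Central sections, before postponing.** There are at most $\kappa N/g+2$ of them. By Claim 8, their excess is at most $9\kappa N/t+O(1)$.

**Early sections, before postponing.** A job here is hit exactly when $C_j\ge y^+$. Outside the critical classes, this does not depend on its start. By (P) and (6), the excess is at most $\kappa E$.

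**Hits created by postponing.** A new hit requires $p_j<f(j)\le d_j$, so $p_j<2v$. If $u_j\ge v$, then $p_j\ge\gamma v$. Otherwise (7) gives $d_j\ge v$ and hence $p_j\ge\gamma v/3$. So the job is in a critical class, and there are at most $\kappa(\eta N+E)$ new hits.

**Late sections, after postponing.** A job here is hit exactly when $S_j<y^-$, so postponing creates no hit. By (P) and (6), each class has excess at most $E$. Let $P$ be a non-critical class with a job in a late section. All sizes in $P$ then exceed $2v$.

If $y^-\le e_P$, a hit job of $P$ was postponed and has $\lambda_j<y^-$. It is thus hit with probability 1, and $P$ has no excess. If $y^->e_P$, the constant staircase $y^-$ hits more than $\eta N$ jobs of $P$ in expectation. By (6), that staircase hits at most $L\le N$ jobs in expectation, so there are at most $1/\eta$ such classes. The late excess is therefore at most $(\kappa+1/\eta)E$.

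Adding the four bounds and using $t=\eta^{-2}$, the staircase hits at most
$$L+22\kappa\eta N+O(1)\le\bigl(1+110\kappa\eta/\gamma\bigr)M+O(1)$$
jobs. Choose $\eta\le\varepsilon\gamma/(110\kappa)$. Claim 6 now gives (4), which completes the proof of Lemma 2. ∎
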